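# A Logarithmic Singularity of the Switching Surface in Control-Constrained Parabolic Optimal Control Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the interior regularity of the switching surface, i.e. the boundary of the active set, in linear-quadratic distributed control of the heat equation with box constraints, positive control cost and smooth data. We consider points where the space-time gradient of the switching function is nonzero. Where the surface moves at finite speed it is of class $C^\infty$, although the control is only Lipschitz continuous. Where its tangent plane is a time slice, it has log-Lipschitz fifth derivatives, and its expansion contains a term $R(x)\log|x|$ with an explicit homogeneous polynomial $R$ of degree six. For a residual set of smooth desired states, the gradient condition holds on the whole surface and $R\neq0$ at every point of the second kind. The log-Lipschitz bound is therefore sharp. The upper bounds hold uniformly for a smoothed projection formula. In one space dimension, the switching curve is of class $C^6$ at a nondegenerate turning point for exactly three absolute values of its curvature.

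## 1 Introduction

In a parabolic optimal control problem with box constraints, the optimal control is a pointwise projection of the adjoint state. For smooth data the solution is smooth inside the space-time cylinder, except on the surface where the projection switches. Whether this surface is itself smooth, and whether the control is piecewise smooth, matters for any high-order method that resolves the surface or smooths the projection around it.

Neitzel, Prüfert and Slawig [11] reduce the optimality system to a single semilinear equation for the adjoint state, of second order in time and fourth order in space. They show that its linear part is $V$-elliptic in the space-time domain, and they smooth the projection in it. For elliptic equations, the partial hodograph method of Kinderlehrer, Nirenberg and Spruck [6] yields smooth free boundaries even when the solution has limited regularity. We therefore ask whether the switching surface is smooth wherever it is a regular level set, as the elliptic reformulation suggests.

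The answer is no. The surface is smooth where its tangent plane is not a time slice. At the remaining regular points, which we call horizontal, it is a graph $t=\tau(x)$, and in centered coordinates
$$\tau(x)=\text{polynomial}\ \pm\ \frac1\kappa R(x)\log|x|+O(|x|^6).$$
Here $\kappa$ is the control cost, and $R$ depends only on $D^2\tau(0)$. We prove that $D^5\tau$ is always log-Lipschitz, and that for generic smooth data it is no better at any horizontal point. Such points occur whenever a component of the active set vanishes in the interior at a regular point. Nothing is claimed on the boundary of the cylinder.

Switching points of purely time-dependent boundary controls are studied in [14]. For distributed controls we know of no result on the smoothness of the surface beyond what the implicit function theorem gives. That argument yields $C^2$ but cannot yield $C^3$, since we show that the third time derivative of the adjoint state can be unbounded.

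The closest work concerns second-order parabolic free boundary problems. The hodograph transform is used at non-horizontal points in [12, Lemma 7.1] and [9], and Section 3 adapts this known method to a forward-backward system. Allen and Bokolo-Tamba [1] include horizontal points in a combustion model and obtain Hölder continuity of the normal. Loss of smoothness of solutions at horizontal points of a *prescribed* boundary goes back to Kondrat'ev [8] and Kohn and Nirenberg [7]. Our expansions use Taylor-subtracted kernels as in Bers [3]. Logarithmic potentials of homogeneous sources also appear in [2] for an elliptic problem.

Section 2 states the problem. Sections 3 and 4 treat non-horizontal and horizontal points. Section 5 contains the main result for generic data and a consequence for the smoothed problems. Section 6 evaluates the logarithmic term in an example.

## 2 Problem formulation

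Let $\Omega\subset\mathbb R^N$, $N\ge1$, be a bounded smooth domain, $Q=\Omega\times(0,T)$ and $\Sigma=\partial\Omega\times[0,T]$. Let $\kappa>0$, $c_0\ge0$, $y_0\in L^\infty(\Omega)$, and $y_d,u_d,u_a,u_b\in C^\infty(\bar Q)$ with $u_a<u_b$ on $\bar Q$. We put
$$H_\pm:=\pm\partial_t-\Delta+c_0,\qquad L:=H_+H_-=-\partial_t^2+(\Delta-c_0)^2,\qquad L_0:=-\partial_t^2+\Delta^2 .$$
The problem is to minimize
$$\frac12\iint_Q (y-y_d)^2+\kappa(u-u_d)^2\,dx\,dt$$
subject to $H_+y=u$, $y(0)=y_0$ and $u_a\le u\le u_b$. On $\Sigma$ we impose either the homogeneous Neumann or the homogeneous Dirichlet condition.

### 2.1 Optimality system

The unique solution is characterized by
$$H_+y=u,\qquad H_-p=y-y_d,\qquad u=\mathbb P_{[u_a,u_b]}\{u_d-p/\kappa\},\tag{2.1}$$
where $p(T)=0$, $p$ satisfies the same boundary condition as $y$, and $\mathbb P$ is the pointwise projection, see [13, Chapter 3].

**Definition 2.1.** The *switching functions* are $z_a:=u_a-u_d+p/\kappa$ and $z_b:=u_d-p/\kappa-u_b$. The *switching set* $S$ is the union of their zero sets in $Q$. These two sets are disjoint, and near a point of $S$ we write $z$ for the function that vanishes there. With $\nabla$ denoting the spatial gradient, the point is called

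- *moving* if $\nabla z\ne0$,
- *horizontal* if $\nabla z=0$ and $z_t\ne0$,
- *regular* if it is moving or horizontal.

To a horizontal point we associate the quadratic form $q(x):=-x^\top (D_x^2z)\,x/(2z_t)$. The point is *nondegenerate* if $q$ is nondegenerate, and a *tip* if $q$ is definite.

These derivatives exist by Section 2.3. Near a horizontal point, $S$ is a graph $t=\tau(x)$, and $q$ is the quadratic Taylor term of $\tau$.

### 2.2 Function spaces and interior estimates

For $X=(x,t)$ we write
$$\|X\|=\max\{|x|,|t|^{1/2}\},\qquad \delta_\lambda X=(\lambda x,\lambda^2t),\qquad Z_r=\{\|X\|<r\}.$$
Degree and homogeneity of functions of $X$ refer to $\delta_\lambda$, so that $t$ counts twice. We denote the parabolic Hölder space $C^{k+\alpha,(k+\alpha)/2}$ by $\mathcal C^{k+\alpha}$, while $C^k$ and $C^{k,\alpha}$ are the Euclidean spaces. Throughout, $\alpha\in(0,1)$ is arbitrary.

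**Lemma 2.2.** *Let $U'\Subset U$ be bounded open sets, $w\in L^2(U)$ and $V\in L^\infty(U)$. Then*
$$\|w\|_{\mathcal C^{2+\alpha}(U')}\le C\big(\|Lw+Vw\|_{L^{N+3}(U)}+\|w\|_{L^2(U)}\big),\tag{2.2}$$
$$\|w\|_{\mathcal C^{k+4+\alpha}(U')}\le C\big(\|Lw\|_{\mathcal C^{k+\alpha}(U)}+\|w\|_{L^2(U)}\big).\tag{2.3}$$
*The constants depend on $c_0$ and $V$ only through upper bounds for $c_0$ and $|V|$.*

*Proof.* Apply the interior $W^{2,1}_s$ and Schauder estimates for the heat operator [10, Chapter IV] first to $H_-w$ and then to $w$, and use $W^{2,1}_{N+3}\subset\mathcal C^\alpha$. A negative norm of $H_-w$ suffices as the lower-order term, since the heat kernel is smooth off the origin. The term $Vw$ is handled by raising the integrability exponent in finitely many steps. □

### 2.3 A biharmonic equation for the switching function

As in [11], eliminating $y$ gives $Lp=u-H_+y_d$. Since $u$ is bounded, (2.2) shows that $p$ and $u$ are locally Lipschitz. Then $p\in\mathcal C^{4+\alpha}_{\rm loc}(Q)$ by (2.3).

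Put $s_\pm=\max\{\pm s,0\}$. Near a point of $S$ we have $u=u_a+z_-$ or $u=u_b-z_-$. In both cases
$$Lz=\varphi(z)+f,\tag{2.4}$$
with $\varphi(s)=s_-/\kappa$ and a smooth function $f$. To include smoothed projections we allow other nonlinearities.

**Assumption (A).** The bounded function $z$ solves (2.4) in $Z_2$, and $z(0)=0$. The function $\varphi$ is Lipschitz with $\varphi(0)=0$, and $f\in C^\infty(\bar Z_2)$.

Every point of $S$ is brought into this situation by a translation and a dilation $z\mapsto\lambda^{-2}z\circ\delta_\lambda$, which replaces $c_0$ and $\kappa$ by $\lambda^2c_0$ and $\lambda^{-4}\kappa$. We call a constant *uniform* if it depends on the equation and its solution only through upper bounds for $c_0$, $\operatorname{Lip}\varphi$, $\sup|z|$ and the $C^k$ norms of $f$, and through the number $\mu$ in the statements below. By Lemma 2.2, $z$ is uniformly bounded in $\mathcal C^{4+\alpha}(Z_{3/2})$, and in particular in $C^2$.

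## 3 Regularity of the switching surface: moving points

In this section we use $z$ as a coordinate, so that the nonlinearity is not affected by tangential differentiation. Part (ii) of the lemma is needed in Section 4.

**Lemma 3.1.** *Assume (A) and $|\nabla z(0)|\ge\mu>0$. In a neighborhood of $0$ of uniform size the following holds.*

*(i) After a rotation in $x$, the set $\{z=0\}$ is a $C^\infty$ graph $x_N=\psi_0(x',t)$, with uniform bounds for all derivatives.*

*(ii) Let $w$ be a bounded solution of $Lw=\varphi_1(z)+f_1$ in $Z_2$, with $\varphi_1,f_1$ as in (A). The restriction of $w$ to the graph satisfies, with uniform $C_k$,*
$$\big\|w|_{\{z=0\}}\big\|_{C^k}\le C_k\big(\sup|w|+\operatorname{Lip}\varphi_1+\|f_1\|_{C^{k+1}}\big).$$

*Proof.* Rotate so that $\partial_Nz(0)\ge\mu$. Introduce the variables $\xi=(x',s)$ with $s=z(x,t)$, and write the inverse as $x_N=\psi(\xi,t)$. Let $v$ be $H_-z$ expressed in these variables. Both $\psi$ and $v$ are uniformly bounded in $\mathcal C^{2+\alpha}$. The operators become
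$$H_\pm=\pm\partial_t-a^{jk}\partial_{jk}+(\pm z_t-\Delta z)\partial_s+c_0.\tag{3.1}$$
Here $(a^{jk})=(\partial\xi/\partial x)(\partial\xi/\partial x)^\top$ is uniformly positive definite and depends smoothly on $\nabla\psi$, and $z_t=-\psi_t/\psi_s$. The identities $H_-x_N=c_0x_N$ and (2.4) now read
$$-\psi_t-a^{jk}\psi_{jk}=(c_0s-v)\psi_s,\tag{3.2}$$
$$v_t-a^{jk}v_{jk}=\Big(c_0s-v+\frac{2\psi_t}{\psi_s}\Big)v_s-c_0v+\varphi(s)+f(x',\psi,t).\tag{3.3}$$

Let $\partial^\beta$ denote derivatives in $(x',t)$. We show by induction that all $\partial^\beta\psi$ and $\partial^\beta v$ are uniformly bounded in $\mathcal C^{2+\alpha}$, on cylinders decreasing to a fixed one. Suppose this is known for $|\beta|\le k$. Take $|\beta|=k$ and a difference quotient $D_h$ in one of the variables $(x',t)$.

Applying $D_h\partial^\beta$ to (3.2) gives a linear backward parabolic equation for the bounded function $D_h\partial^\beta\psi$, in which we keep the terms containing $\nabla D_h\partial^\beta\psi$ in the operator. The remaining difference quotients are those of $\partial^\gamma\nabla\psi$ and $\partial^\gamma D^2\psi$ with $|\gamma|<k$, and of $\partial^\gamma v$ with $|\gamma|\le k$. By hypothesis they are bounded in $\mathcal C^\alpha$, as are the coefficients. The interior Schauder estimate bounds $D_h\partial^\beta\psi$ in $\mathcal C^{2+\alpha}$.

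Next apply $D_h\partial^\beta$ to (3.3). The term $\varphi(s)$ drops out, and all terms involving $\psi$, including $D_h\partial^\beta\psi_t$, are now bounded in $\mathcal C^\alpha$. The forward Schauder estimate bounds $D_h\partial^\beta v$ in $\mathcal C^{2+\alpha}$. Letting $h\to0$ completes the induction, and (i) follows with $\psi_0=\psi|_{s=0}$.

For (ii) put $w_1=H_-w$. By Lemma 2.2, the asserted right-hand side bounds $w$ and $w_1$ in $\mathcal C^{2+\alpha}$. In the new variables,
$$H_+w_1=\varphi_1(s)+f_1(x',\psi,t),\qquad H_-w=w_1.$$
All tangential derivatives of the coefficients in (3.1) are bounded in $\mathcal C^\alpha$. The same induction, applied to these two linear equations in turn, proves (ii). □

**Theorem 3.2.** *Near a moving point, $S$ is a $C^\infty$ hypersurface, and $u,y,p$ are $C^\infty$ up to $S$ from either side.*

*Proof.* The first claim is Lemma 3.1(i). For the second, solve (3.2) and (3.3) for $\psi_{ss}$ and $v_{ss}$. Since $\varphi$ is linear on each half-line, induction on the number of $s$-derivatives shows that $\psi$ and $v$ are smooth up to $s=0$ from either side. The same then holds for $z$, and by (2.1) for $u,y,p$. □

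## 4 Regularity of the switching surface: horizontal points

At a horizontal point the surface is characteristic for $L$, and the transformation of Section 3 degenerates. We combine its rescaled version with potential estimates.

### 4.1 A fundamental solution

Let $G(x,\sigma)=(4\pi\sigma)^{-N/2}e^{-|x|^2/4\sigma}$ and
$$E(x,t):=\frac12\int_0^\infty\big(1_{\sigma>|t|}\,G(x,\sigma)-1_{\sigma>1}\,G(0,\sigma)\big)\,d\sigma .$$
This function is even in $t$, locally integrable, and smooth off the origin. It satisfies
$$E_t=-\tfrac12\operatorname{sign}(t)\,G(x,|t|),\qquad \Delta E=-\tfrac12G(x,|t|),\tag{4.1}$$
and hence $L_0E$ is the Dirac measure. Moreover, $E\circ\delta_\lambda-\lambda^{2-N}E$ is constant for each $\lambda>0$.

Let $E_k(X,Y)$ be the part of degree $k$ in the Taylor series of $X\mapsto E(X-Y)$ at $X=0$. By scaling, $|E_k(X,Y)|\le C\|X\|^k\|Y\|^{2-N-k}$ for $k\ge1$, and
$$\Big|E(X-Y)-\sum_{k\le d}E_k(X,Y)\Big|\le C\|X\|^{d+1}\|Y\|^{1-N-d}\qquad\text{for }\|Y\|\ge2\|X\|,\tag{4.2}$$
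$$\int_{Z_{2r}}|E(X-Y)-E(-Y)|\,dY\le Cr^4\qquad\text{for }\|X\|\le r.\tag{4.3}$$

**Lemma 4.1.** *Let $F$ be measurable and vanish outside $Z_2$.*

*(i) If $|F(Y)|\le(r+\|Y\|)^2$ for some $r\in(0,\frac12]$, there is a polynomial $\Pi$ of degree at most five, with coefficients bounded by $C$, such that $|E*F-\Pi|\le Cr^6|\log r|$ on $Z_r$. Here $C=C(N)$.*

*(ii) If $|F(Y)|\le\|Y\|^3$, then $E*F=\Pi+O(\|X\|^7|\log\|X\||)$ as $X\to0$, with $\deg\Pi\le6$.*

*Proof.* Recall that $|Z_r|=cr^{N+2}$. In (i) take
$$\Pi=\int E_0F\,dY+\sum_{k=1}^5\int_{\|Y\|>2r}E_kF\,dY.$$
The coefficients of degree $k\ge1$ are bounded by $C\int_0^2\lambda^{5-k}d\lambda$. By (4.3), the set $Z_{2r}$ contributes at most $Cr^6$ to the error. By (4.2), its complement contributes at most $Cr^6\int_{2r}^2d\lambda/\lambda$.

In (ii) take $\Pi=\sum_{k\le6}\int E_kF\,dY$ and $r=\|X\|$. The two contributions are now at most $Cr^7$ and $Cr^7\int_{2r}^2d\lambda/\lambda$. □

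Under (A) we decompose
$$z=E*\big(1_{Z_1}\varphi(z)\big)+z_1.\tag{4.4}$$
In $Z_1$ we have $L_0z_1=f+2c_0\Delta z-c_0^2z\in\mathcal C^{2+\alpha}$. Thus $z_1$ is uniformly bounded in $\mathcal C^{6+\alpha}(Z_{1/2})$.

### 4.2 The upper bound

The next result requires no assumption on the Hessian of $z$.

**Theorem 4.2.** *Assume (A) and $|z_t(0)|\ge\mu>0$. There are uniform constants $r_0,C>0$ such that, if $|\nabla z(0)|\le r_0$, the zero set of $z$ near $0$ is a graph $t=\tau(x)$ over the ball $B_{r_0}$, with $\|\tau\|_{C^5}\le C$ and*
$$|D^5\tau(x_1)-D^5\tau(x_2)|\le C\,|x_1-x_2|\,\big|\log|x_1-x_2|\big|.\tag{4.5}$$

*Proof.* The implicit function theorem gives $\tau$, with a uniform $C^2$ bound, in a uniform neighborhood where $|z_t|\ge\mu/2$. We choose a small uniform $r_1$ and then $r_0\ll r_1$. Fix $x_1\in B_{2r_0}$, and put $X_1=(x_1,\tau(x_1))$ and $\rho=|\nabla z(X_1)|\le r_1$. We claim that for each $r\in(0,r_1]$ there is a polynomial $\tau_{x_1,r}$ of degree at most five with
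$$|\tau-\tau_{x_1,r}|\le Cr^6|\log r|\quad\text{on }B_r(x_1).\tag{4.6}$$

*Step 1: $r\ge\rho$.* On $B_r(x_1)$ we have $|\tau-\tau(x_1)|\le C(\rho r+r^2)$. So the graph over this ball lies in $X_1+Z_{Kr}$ with a uniform $K\ge2$. Furthermore,
$$|\varphi(z(X_1+Y))|\le C(\rho\|Y\|+\|Y\|^2)\le C(r+\|Y\|)^2\qquad\text{for }X_1+Y\in Z_1 .$$
By (4.4) and Lemma 4.1(i), there is a polynomial $\Pi$ of degree at most five with bounded coefficients such that
$$|z-\Pi|\le Cr^6|\log r|\quad\text{on }X_1+Z_{Kr}.\tag{4.7}$$
We may assume $\Pi(X_1)=0$. As $(z-\Pi)_{tt}$ is bounded, (4.7) on the line $x=x_1$ gives $|(z-\Pi)_t(X_1)|\le Cr^2$. Hence $|\Pi_t(X_1)|\ge\mu/4$.

The equation $\Pi(x,t)=e$ can therefore be solved as $t=\Theta(x,e)$ in a uniform neighborhood, with uniform bounds for all derivatives of $\Theta$. Thus
$$\tau(x)=\Theta(x,e(x)),\qquad e(x):=(\Pi-z)(x,\tau(x)).\tag{4.8}$$
By (4.7), the fifth-order Taylor polynomial of $\Theta(\cdot,0)$ at $x_1$ satisfies (4.6).

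*Step 2: $r<\rho$.* Take $\Pi$ and $e$ from Step 1 for the radius $\rho$. On $Z_2$ define
$$\tilde z(X)=\rho^{-2}z(X_1+\delta_\rho X),\qquad w(X)=\rho^{-2}(z-\Pi)(X_1+\delta_\rho X).$$
Let $\tilde L$ be $L$ with $c_0$ replaced by $\rho^2c_0$. Then $\tilde z$ satisfies (A) for $\tilde L$ with uniform bounds, and $|\nabla\tilde z(0)|=1$. Its nonlinearity $\tilde\varphi(s)=\rho^2\varphi(\rho^2s)$ has Lipschitz constant at most $C\rho^4$. Moreover $|w|\le C\rho^4|\log\rho|$ and
$$\tilde Lw=\tilde\varphi(\tilde z)+f_1,\qquad f_1(X)=\rho^2(f-L\Pi)(X_1+\delta_\rho X).$$
Up to an error $O(\rho^4)$ in $C^7$, the function $f_1$ is an affine function of $x$. Testing the equation with finitely many fixed functions in $C_c^\infty(Z_2)$ shows that this affine function is $O(\rho^4|\log\rho|)$. So $\|f_1\|_{C^7}\le C\rho^4|\log\rho|$.

By Lemma 3.1(ii), the restriction of $w$ to $\{\tilde z=0\}$ is $O(\rho^4|\log\rho|)$ in $C^6$. Since $|\tilde z_t|\ge\mu/2$, Lemma 3.1(i) allows us to parametrize this surface by $x$, with uniform bounds for all derivatives. Scaling back, we find a uniform $\theta\in(0,1)$ such that on $B_{\theta\rho}(x_1)$
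$$|D^k\tau|\le C_k\rho^{2-k}\quad(k\ge2),\qquad |D^je|\le C\rho^{6-j}|\log\rho|\quad(j\le6).\tag{4.9}$$
Now (4.8) gives $|D^6\tau|\le C|\log\rho|\le C|\log r|$ on this ball. Taylor's formula proves (4.6) for $r\le\theta\rho$. For $\theta\rho<r<\rho$ it follows from the case $r=\rho$.

*Step 3.* By Campanato's theorem [4], a bounded function that is approximated up to $Cr^{5+\alpha}$ on all balls of radius $r$ by polynomials of degree five belongs to $C^{5,\alpha}$, with a corresponding bound. This applies to $\tau$. Comparing the polynomials in (4.6) at successive dyadic radii and summing gives
$$|D^5\tau(x_1)-D^5\tau_{x_1,r}|\le Cr|\log r|.$$
Comparing $\tau_{x_1,r}$ with $\tau_{x_2,r}$ for $r=2|x_1-x_2|$ then gives (4.5). □

### 4.3 The logarithmic term

**Definition 4.3.** For a quadratic form $q$ on $\mathbb R^N$ let $F_q(x,t):=(t-q(x))_+$ and
$$P_q(X):=2\sum_\pm\int_{\mathbb R^N}E_6\big(X,(\eta,\pm1)\big)F_q(\eta,\pm1)\,d\eta,\qquad R_q(x):=P_q(x,q(x)).$$

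The integrands are $O(|\eta|^{-N-2})$. Hence $P_q$ and $R_q$ are homogeneous polynomials of degree six, possibly zero, that depend continuously on $q$.

**Lemma 4.4.** *There are $W\in C^1(\mathbb R^{N+1})$ and a polynomial $\Pi$ of degree at most five such that*
$$E*(1_{Z_1}F_q)=\Pi+W+O(\|X\|^7),\qquad W(\delta_\lambda X)=\lambda^6\big(W(X)-P_q(X)\log\lambda\big).\tag{4.10}$$
*Moreover, $P_{-q}(x,t)=P_q(x,-t)$ and $R_{-q}=R_q$.*

*Proof.* Define
$$W(X):=\int_{\mathbb R^{N+1}}\Big(E(X-Y)-\sum_{k\le5}E_k(X,Y)-1_{\|Y\|>1}E_6(X,Y)\Big)F_q(Y)\,dY .$$
The integral converges by the bounds of Section 4.1. Since $L_0W=F_q$, Lemma 2.2 gives $W\in C^1$. The first identity follows from (4.2) with $d=6$ and $\Pi=\sum_{k\le5}\int_{Z_1}E_kF_q\,dY$.

Replacing $Y$ by $\delta_\lambda Y$ gives, for $\lambda<1$,
$$\lambda^{-6}W(\delta_\lambda X)-W(X)=\int_{1<\|Y\|<1/\lambda}E_6(X,Y)F_q(Y)\,dY.$$
The integrand is homogeneous of degree $-N-2$ in $Y$. In the coordinates $Y=\delta_r(\eta,\pm1)$ we have $dY=2r^{N+1}dr\,d\eta$, so the integral equals $-P_q(X)\log\lambda$. The case $\lambda>1$ follows by inversion.

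The same construction works with the polynomial $t+q(x)$ in place of $F_q$. The potential is then smooth near $0$, so (4.10) forces its logarithmic coefficient to vanish. Since $F_{-q}(x,t)=F_q(x,-t)+t+q(x)$ and $E$ is even in $t$, the last assertions follow. □

**Lemma 4.5.** *Let $q\ne0$ be positive semidefinite. Then $(\partial_t+\Delta)P_q=0$ and*
$$\partial_t^3P_q=m(q):=\int_{\{q=1\}}\frac{G(\eta,1)}{|\nabla q(\eta)|}\,d\mathcal H^{N-1}(\eta)>0 .$$

*Proof.* Only the points $Y=(\eta,1)$ contribute to $P_q$. For $t<1$, (4.1) gives
$$\partial_tE(X-Y)=-\Delta E(X-Y)=\tfrac12G(x-\eta,1-t).$$
This proves the first claim. It also gives $\partial_t^3P_q=I''(1)$, where
$$I(\sigma)=\int G(\eta,\sigma)(1-q(\eta))_+\,d\eta=\int G(\eta,1)(1-\sigma q(\eta))_+\,d\eta .$$
We have $I'(\sigma)=-\int_{\{q<1/\sigma\}}q\,G(\eta,1)\,d\eta$, and the coarea formula yields $I''(1)=m(q)$. □

**Lemma 4.6.** *The nondegenerate forms $q$ with $R_q=0$ lie in a countable union of smooth hypersurfaces of the space of quadratic forms.*

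*Proof.* The nondegenerate forms of a fixed signature form a connected open set. It suffices to show that $q\mapsto R_q$ is real analytic and not identically zero on each such set.

Write $q=q_0\circ M^{-1}$ with an invertible matrix $M$. Then
$$P_q(X)=2|\det M|\sum_\pm\int E_6\big(X,(M\eta,\pm1)\big)F_{q_0}(\eta,\pm1)\,d\eta.$$
By (4.1), the coefficients of $E_6(\cdot,(\eta,\pm1))$ are linear combinations of the integrals $\int_1^\infty\partial_\eta^\beta G(\eta,\sigma)\,d\sigma$ with $|\beta|=6$. These are entire in $\eta$ and are $O((1+|\eta|)^{-N-4})$ on the cone $|\operatorname{Im}\eta|\le\frac12|\operatorname{Re}\eta|$. So $P_q$ is analytic in $M$. Locally $M$ can be chosen analytically in $q$, which proves analyticity of $R_q$.

Next consider the linear map $A\mapsto(\partial_t+\Delta)\big((t-q)A\big)$ on homogeneous polynomials of degree four. For $q=0$ it sends $t^jx^\beta$ to $(j+1)t^jx^\beta+t^{j+1}\Delta x^\beta$. It is thus triangular and invertible, and it stays invertible for small $q$.

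Take $q=ax_1^2$ with small $a>0$. If $R_q=0$, then $P_q=(t-q)A$, and by Lemma 4.5 the polynomial $A$ is a nonzero element of the kernel. Hence $R_q\ne0$. By continuity, $R_q\neq0$ for some nondegenerate form of each signature that has a positive eigenvalue. The negative definite case follows from $R_{-q}=R_q$. □

**Theorem 4.7.** *Let a horizontal point of $S$, with form $q$, be placed at the origin, and let $b=z_t(0)$. There are a polynomial $\tau_6$ of degree at most six and a continuous function $h$, positively homogeneous of degree six, such that*
$$\tau(x)=\tau_6(x)+\frac{\operatorname{sign}b}{\kappa}\big(R_q(x)\log|x|+h(x)\big)+O(|x|^{6+\alpha}).\tag{4.11}$$
*If $R_q\ne0$, then $D^5\tau$ has no modulus of continuity of order $o(r|\log r|)$ at $0$. If the point is a tip, with $\pm q$ positive definite, then*
$$z(0,t)=bt+\tfrac12z_{tt}(0)t^2\mp\frac{|b|\,m(\pm q)}{12\kappa}\,t^3\log|t|+O(|t|^3).\tag{4.12}$$
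*In particular, $p_{ttt}$ and $u_{ttt}$ are unbounded on the inactive set near every tip.*

*Proof.* The assertions are invariant under the dilation of Section 2.3, so we may assume (A). Since $z=b(t-q(x))+O(\|X\|^3)$, we have
$$\varphi(z)=\frac{|b|}\kappa F_q-\frac{b_+}\kappa(t-q)+O(\|X\|^3).$$
We insert this into (4.4). The polynomial term has a potential that is smooth near $0$. Lemmas 4.1(ii) and 4.4 therefore give
$$z=\Pi+\frac{|b|}\kappa W+O(\|X\|^{6+\alpha}),\tag{4.13}$$
where $\deg\Pi\le6$ and $\Pi=b(t-q)+O(\|X\|^3)$.

Let $t=\gamma(x)$ be the analytic solution of $\Pi=0$ through the origin. Then $\Pi(x,\tau(x))=b(\tau-\gamma)(1+O(|x|))$. Put $\omega=x/|x|$, so that $\tau(x)/|x|^2=q(\omega)+O(|x|)$. Applying (4.10) with $\lambda=|x|$ gives
$$W(x,\tau(x))=|x|^6W(\omega,q(\omega))-R_q(x)\log|x|+O(|x|^7|\log|x||).$$
Since $z(x,\tau(x))=0$, formula (4.11) follows with $h(x)=-|x|^6W(\omega,q(\omega))$.

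A modulus of order $o(r|\log r|)$ for $D^5\tau$ would make the fifth-order Taylor remainder of $\tau$ equal to $o(|x|^6|\log|x||)$. This contradicts (4.11) if $R_q\ne0$.

Finally, set $x=0$ in (4.13) and $\lambda=|t|^{1/2}$ in (4.10). Lemmas 4.4 and 4.5 give $P_q(0,t)=\pm m(\pm q)t^3/6$, which proves (4.12). Near the origin, one half of the line $x=0$ lies in $\{z<0\}$, where $u=u_a-z$ or $u=u_b+z$. A bounded third derivative on that half would contradict (4.12). □

## 5 Generic data and regularized problems

In this section we show that the logarithm is present at all horizontal points for generic data. All data except $y_d$ are kept fixed.

### 5.1 Generic desired states

**Lemma 5.1.** *There is a dense $G_\delta$ subset $\mathcal G$ of the Fréchet space $C^\infty(\bar Q)$ such that, for $y_d\in\mathcal G$, every point of $S$ is regular and every horizontal point is nondegenerate with $R_q\ne0$.*

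*Proof.* We use a Lipschitz variant of the jet transversality argument, cf. [5]. Let $z$ be $z_a$ or $z_b$, and put $j(X)=(z,\nabla z,z_t,D_x^2z)(X)\in\mathbb R^n$. Here $n$ is the dimension of the space $\mathcal P_2$ of polynomials of degree at most two.

Let $\mathcal B\subset\mathbb R^n$ consist of the jets with $z=0$ and $\nabla z=0$ for which $z_t=0$, or $q$ is degenerate, or $R_q=0$. This set is closed. By Lemma 4.6 it is covered by countably many manifolds of dimension at most $n-N-2$. By Baire's theorem it suffices to find, for each $X_0\in Q$, a compact neighborhood $U$ such that the set of $y_d$ with $j(U)\cap\mathcal B=\emptyset$ is open and dense.

We mark differences of two solutions of (2.1) by a hat. Then $\hat u=-V\hat p$ with a function $0\le V\le1/\kappa$, and $L\hat p+V\hat p=-H_+\hat y_d$. Together with the standard bound $\|\hat p\|_{L^2}\le C\|\hat y_d\|_{L^2}$, estimate (2.2) shows that $j|_U$ depends continuously on $y_d$. This gives openness.

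For density, fix a cylinder $Z\Subset Q$ around $X_0$. Let $\chi\in C_c^\infty(Z)$, $0\le\chi\le1$, be equal to one near a closed cylinder $U$ centered at $X_0$. For $\pi\in\mathcal P_2$, let $j^\pi$ be the jet belonging to the desired state $y_d-H_-(\chi\pi)$.

Compare two parameters $\pi,\pi'$, and put $\zeta=\chi(\pi-\pi')$ and $w=\hat p-\zeta$. Then $H_-w=\hat y$ with homogeneous terminal and boundary conditions, so that
$$\|\hat y\|_{L^2}^2=(\hat u,w)_{L^2}=-(V(w+\zeta),w)_{L^2}\le\frac1{4\kappa}\|\zeta\|_{L^2}^2 .$$
Hence $\|w\|_{L^2}\le C\|\zeta\|_{L^2}$. Since $Lw+Vw=-V\zeta$, estimate (2.2) yields
$$\|w\|_{\mathcal C^{2+\alpha}(Z)}\le C\,|\operatorname{supp}\chi|^{1/(N+3)}\,|\pi-\pi'|,$$
with $C$ independent of $\chi$ and $y_d$. On $U$, the jet of $\zeta$ has norm at least $c|\pi-\pi'|$, with $c$ independent of $\chi$. If the support of $\chi$ is small enough, we conclude that
$$|j^\pi(X)-j^{\pi'}(X)|\ge c'|\pi-\pi'|\qquad\text{for all }X\in U.$$

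For $|\pi|\le1$ the maps $j^\pi$ are uniformly Lipschitz on $U$, by the $\mathcal C^{4+\alpha}$ bound. Therefore
$$|\pi-\pi'|\le C\big(|X-X'|+|j^\pi(X)-j^{\pi'}(X')|\big)\qquad\text{for }X,X'\in U,\quad|\pi|,|\pi'|\le1.$$
So the parameters $|\pi|\le1$ with $j^\pi(U)\cap\mathcal B\ne\emptyset$ form a Lipschitz image of a subset of $U\times\mathcal B$. This image has Hausdorff dimension at most $n-1$. Thus there are arbitrarily small $\pi$ outside it, which proves density. □

We arrive at the main result.

**Theorem 5.2.** *Let $y_d\in\mathcal G$. If $S$ is not empty, it is a $C^5$ hypersurface in $Q$ with locally log-Lipschitz fifth derivatives. Its horizontal points are isolated, and it is of class $C^\infty$ away from them. At every horizontal point, (4.11) holds with $R_q\neq0$. The log-Lipschitz modulus is optimal there, and $S$ is not of class $C^{5,1}$ in any neighborhood of the point.*

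*Proof.* At a nondegenerate horizontal point the map $X\mapsto(z,\nabla z)$ has an invertible Jacobian, so the point is isolated. The other claims follow from Lemma 5.1 and Theorems 3.2, 4.2 and 4.7. □

**Corollary 5.3.** *Let $y_d\in\mathcal G$. Every component of $\{z_a>0\}$ or $\{z_b>0\}$ whose closure meets neither $\Sigma$ nor $\{t=T\}$ has a tip on its boundary. In particular, for the Dirichlet condition and $u_a<u_d<u_b$ on $\bar Q$, the set $S$ is either empty or not of class $C^{5,1}$.*

*Proof.* The maximum of $t$ on the closure of the component is attained at a point of $Q$, which belongs to $S$. Near this regular point the component contains one whole side of $S$. So $t|_S$ has a local maximum there, the point is horizontal, and $q\le0$. By nondegeneracy it is a tip.

In the Dirichlet case $p$ is continuous on $\bar Q$, since $y-y_d$ is bounded, and it vanishes on $\Sigma$ and at $t=T$. Both switching functions are negative on these sets, so the first claim applies to every component. □

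If $u_a<u_d<u_b$ on $\bar Q$, such components also occur for the Neumann condition, for a nonempty open set of desired states. To see this, prescribe $p\in C_c^\infty(Q)$ with $z_b>0$ somewhere, and compute $u$, $y$ and a bounded $y_d$ from (2.1). Smooth desired states close to this $y_d$ in $L^{N+3}(Q)$ have adjoint states uniformly close to $p$.

### 5.2 The smoothed projection

In [11], the sign function in the formulas for $\max$ and $\min$ is replaced by $s\mapsto\operatorname{smsign}(s/\varepsilon)$, where $\operatorname{smsign}$ is an odd $C^2$ function equal to one on $[1,\infty)$. Let $p^\varepsilon$ be adjoint states of the regularized systems with $p^\varepsilon\to p$ in $L^2(Q)$, as in [11, Theorem 5.12]. Let $z^\varepsilon$ be the corresponding switching functions.

**Corollary 5.4.** *As $\varepsilon\to0$, the surfaces $\{z^\varepsilon=0\}$ converge to $S$ in $C^\infty$ near moving points and in $C^{5,\alpha}$ near horizontal points. Near a horizontal point with $R_q\ne0$, the Lipschitz constants of their fifth derivatives tend to infinity.*

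*Proof.* The functions $Lp^\varepsilon$ are uniformly bounded, so $p^\varepsilon\to p$ in $C^1_{\rm loc}(Q)$ by (2.2). Near a point of $S$ and for small $\varepsilon$, the function $z^\varepsilon$ solves (2.4) with
$$\varphi_\varepsilon(s)=\frac{s}{2\kappa}\big(\operatorname{smsign}(s/\varepsilon)-1\big).$$
The Lipschitz constant of $\varphi_\varepsilon$ does not depend on $\varepsilon$. Hence Lemma 3.1 and Theorem 4.2, centered at nearby zeros of $z^\varepsilon$, give bounds independent of $\varepsilon$. The Arzelà–Ascoli theorem yields the convergence. A subsequence bounded in $C^{5,1}$ would give $\tau\in C^{5,1}$, contrary to Theorem 4.7. □

## 6 Example

We consider round tips, $q(x)=\pm a|x|^2$ with $a>0$. For $N=1$ these are all the nondegenerate horizontal points. Put
$$\ell_N(a):=a^3-\frac{3a^2}{2N}+\frac{3a}{4N(N+2)}-\frac1{8N(N+2)(N+4)} .$$
This is a multiple of $a^3L_3^{(N/2-1)}(1/(4a))$, where $L_3^{(N/2-1)}$ is the generalized Laguerre polynomial. It therefore has exactly three positive zeros.

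**Theorem 6.1.** *At a round tip,*
$$R_q(x)=\frac{e^{-1/(4a)}}{6\,\Gamma(N/2)\,(4a)^{N/2}}\;\ell_N(a)\,|x|^6 .$$
*If $\ell_N(a)\ne0$, then $\tau$ is not of class $C^{5,1}$ near the tip. If $\ell_N(a)=0$, then $\tau\in C^{6,\alpha}$ near the tip for all $\alpha<1$.*

*Proof.* By Lemma 4.4 we may take $q=a|x|^2$. Then $P_q$ and $W$ are radial in $x$, and Lemma 4.5 determines $P_q$ uniquely:
$$P_q=\frac{m(q)}6\Big(t^3-\frac{3|x|^2t^2}{2N}+\frac{3|x|^4t}{4N(N+2)}-\frac{|x|^6}{8N(N+2)(N+4)}\Big),\qquad m(q)=\frac{e^{-1/(4a)}}{\Gamma(N/2)(4a)^{N/2}}.$$
Setting $t=a|x|^2$ gives the formula, and Theorem 4.7 settles the case $\ell_N(a)\ne0$.

Let $\ell_N(a)=0$. The function $h$ in (4.11) is a multiple of $|x|^6$, so $\tau-\tau^*=O(|x|^{6+\alpha})$ for a polynomial $\tau^*$ and all $\alpha<1$. Since $q$ is nondegenerate, $|\nabla z(x,\tau(x))|$ is comparable to $|x|$. Thus (4.9) gives $|D^k(\tau-\tau^*)|\le C_k|x|^{2-k}$ for all $k\ge2$.

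Interpolating between these two bounds on balls of radius $|x|/2$, with $k$ arbitrarily large, gives $|D^j(\tau-\tau^*)|\le C|x|^{6+\alpha-j}$ for $j\le7$ and all $\alpha<1$. Hence $\tau\in C^{6,\alpha}$. □

For $N=1$ and $a=|\tau''(0)|/2>0$, the switching curve is therefore
$$\tau(x)=\text{polynomial}+\frac{\operatorname{sign}z_t(0)}{\kappa}\cdot\frac{e^{-1/(4a)}\,(120a^3-180a^2+30a-1)}{720\sqrt{4\pi a}}\;x^6\log|x|+O(|x|^{6+\alpha}).$$
It is of class $C^6$ precisely at the three roots $a\approx0.0452$, $0.1401$ and $1.3147$, whatever the values of $\kappa$, $c_0$ and the other data.

## References

[1] M. Allen and G. Bokolo-Tamba. Regularity of the free boundary in an unstable parabolic problem. arXiv:2508.15997, 2025.

[2] J. Andersson, H. Shahgholian, and G. S. Weiss. Uniform regularity close to cross singularities in an unstable free boundary problem. *Comm. Math. Phys.*, 296:251–270, 2010.

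[3] L. Bers. Local behavior of solutions of general linear elliptic equations. *Comm. Pure Appl. Math.*, 8:473–496, 1955.

[4] S. Campanato. Proprietà di una famiglia di spazi funzionali. *Ann. Scuola Norm. Sup. Pisa (3)*, 18:137–160, 1964.

[5] M. W. Hirsch. *Differential Topology.* Springer, New York, 1976.

[6] D. Kinderlehrer, L. Nirenberg, and J. Spruck. Regularity in elliptic free boundary problems I. *J. Analyse Math.*, 34:86–119, 1978.

[7] J. J. Kohn and L. Nirenberg. Degenerate elliptic-parabolic equations of second order. *Comm. Pure Appl. Math.*, 20:797–872, 1967.

[8] V. A. Kondrat'ev. Boundary value problems for parabolic equations in closed regions. *Trudy Moskov. Mat. Obšč.*, 15:400–451, 1966.

[9] D. Kriventsov and M. Soria-Carro. A parabolic free transmission problem: flat free boundaries are smooth. arXiv:2402.16805, 2024.

[10] O. A. Ladyzhenskaya, V. A. Solonnikov, and N. N. Ural'ceva. *Linear and Quasilinear Equations of Parabolic Type.* AMS, Providence, 1968.

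[11] I. Neitzel, U. Prüfert, and T. Slawig. A smooth regularization of the projection formula for constrained parabolic optimal control problems. *Numer. Funct. Anal. Optim.*, 32:1283–1315, 2011.

[12] H. Shahgholian, N. Uraltseva, and G. S. Weiss. The parabolic two-phase membrane problem: regularity in higher dimensions. arXiv:0712.3411, 2007.

[13] F. Tröltzsch. *Optimal Control of Partial Differential Equations: Theory, Methods and Applications.* AMS, Providence, 2010.

[14] F. Tröltzsch and D. Wachsmuth. On the switching behavior of sparse optimal controls for the one-dimensional heat equation. arXiv:1705.03191, 2017.
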